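# How deep should ideas be? Exact learning rates for weight-decay ResNets and idea registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors and at every depth, the worst-case generalization error of tanh ResNets of fixed width $d$ trained to global optimality with depth-scaled $L_2$ regularization. Infinite depth, where the training problem becomes Owhadi's idea registration, is included. The targets are compositions of Hölder functions, whose minimax squared error from $N$ samples is $N^{-2/(p+2)}$ for an explicit exponent $p$. Optimally tuned weight decay attains this rate exactly in an explicit window of depths, and deeper networks are polynomially worse. For idea registration the rate is $N^{-2/(p+2+d)}$, so the width enters the exponent. Raising the penalty to the power $1+d/2$ restores the minimax rate, adaptively and at infinite depth. The nugget regularization proposed for these networks reduces the rate to a power of $1/\log N$, at every depth and for every strength of weight decay.

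## 1. Introduction

### 1.1. Overview

Owhadi [19] proved that residual networks (ResNets) [11] trained with a depth-scaled $L_2$ penalty converge, as the depth grows, to solutions of a variational problem of image-registration type, called idea registration. He showed that the trained network is a kernel regressor with a learned kernel. He also suggested that kernels adapted to structure, such as compositionality, are how deep learning escapes the curse of dimensionality. His error estimates cannot decide this, because they involve the norm of the target in the learned kernel, for which no bound is available.

This paper computes the error of the trained network for the tanh architecture of [19]. Write $L$ for the depth, $d$ for the width, and $N^{-2/(p+2)}$ for the minimax rate of a class of compositions. Up to logarithmic factors, the results are as follows.

1. Optimally tuned weight decay is minimax if and only if $n^{1/2}\le L\le n^{(d+1)/(d+2)}$, where $n=N^{p/(p+2)}$.
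2. Beyond this window the error grows with depth until it reaches $N^{-2/(p+2+d)}$, the exact rate of idea registration. No choice of the regularization parameter, even a data-dependent one, does better.
3. Replacing the penalty by its power $1+d/2$ gives the minimax rate on all these classes at once, at all large depths.
4. With the nugget regularization of [19, Sec. 4], the trained predictor lies in a fixed class of metric entropy $O((\log N)^{d+2})$. It has no polynomial rate, even without noise.

For example, averages of Lipschitz functions of single coordinates lie in a class with $p=1$. A ResNet of the right depth learns that class at the rate $N^{-2/3}$, and its continuous limit at the rate $N^{-2/(d+3)}$.

The mechanism is a mismatch between penalty and capacity. A network with penalty $R^2$ stores about $\min\{L^2,LR,R^{d+2}\}$ bits, and each bit spent on noise lowers the training loss by a constant. At large depth this reward grows faster than $R^2$. A penalty strong enough to prevent fitting the noise is then too strong to let the network fit the signal.

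### 1.2. Structure of the paper

Sec. 2 states the main results. Sec. 3 bounds the capacity of the networks from above and below. Sec. 4 derives the error estimates, and Sec. 5 treats the nugget. Sec. 6 covers the Gaussian kernel and the ReLU activation. Sec. 7 discusses related work and Sec. 8 concludes. The network construction used in Sec. 3 is carried out in the appendix.

## 2. Learning rates

### 2.1. The regression problem

**Problem 1.** Let $X_1,\dots,X_N$ be i.i.d. with law $\mu$ on $[0,1]^{d_0}$. Let $Y_i=f^\dagger(X_i)+Z_i$, where the $Z_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the $X_i$, and $\sigma>0$. Estimate $f^\dagger$ in the norm $\|\cdot\|_\mu$ of $L^2(\mu)$.

We use the compositional classes of Schmidt-Hieber [21].

**Condition 2.1.** The target $f^\dagger$ belongs to the class $\mathcal G$ of functions $g_q\circ\cdots\circ g_1$ with $g_i:[0,1]^{d_{i-1}}\to[0,1]^{d_i}$ and $d_q=1$. Each component of $g_i$ depends on at most $t_i\le\min(d_0,\dots,d_{i-1})$ variables and has Hölder norm of order $\beta_i>0$ at most $K_0$, where $K_0$ is a sufficiently large constant.

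Set
$$\beta_i^*=\beta_i\prod_{l>i}\min(\beta_l,1),\qquad p=\max_i\, t_i/\beta_i^* .$$

### 2.2. ResNets and idea registration

Fix a width $d\ge\max(6,d_0+2)$ and embed the inputs in $\mathbb R^d$ by padding with zeros. Let $\varphi(x)=(\tanh x_1,\dots,\tanh x_d,1)$. As in [19, Sec. 2.4], weights $w_s\in\mathbb R^{d\times(d+1)}$ and $\tilde w\in\mathbb R^{1\times(d+1)}$ define a network and its energy,
$$F_w=(\tilde w\varphi)\circ(I+w_L\varphi)\circ\cdots\circ(I+w_1\varphi),\qquad \mathcal E(w)=L\sum_{s=1}^L\|w_s\|^2+\|\tilde w\|^2,$$
with Frobenius norms. For $L=\infty$, the residual layers are replaced by the time-one flow of $\dot x=w(t)\varphi(x)$, and $\mathcal E(w)=\int_0^1\|w(t)\|^2dt+\|\tilde w\|^2$. Training solves
$$\text{Minimize}\quad \nu\,\mathcal E(w)+\mathcal L(F_w),\qquad \mathcal L(F):=\sum_{i=1}^N\big(F(X_i)-Y_i\big)^2. \tag{2.1}$$
For $L=\infty$ this is idea registration with the kernel $\varphi(x)^T\varphi(x')I$. Minimizers exist by coercivity and, for $L=\infty$, weak compactness.

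Write $\bar F$ for the truncation of $F$ to $[-\log N,\log N]$. Constants $C,c>0$ may depend on $d$, $\sigma$ and the parameters of $\mathcal G$, but never on $N,L,\mu,f^\dagger$. We take $N$ large. We write $a\lesssim b$ for $a\le C(\log N)^Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

### 2.3. The rate at every depth

A *weight-decay rule* is a measurable map assigning to each data set a minimizer $\hat w$ of (2.1) for some $\nu\ge1/N$. The value of $\nu$ may depend on the data. Set
$$\mathfrak R(N,L)=\inf_{\text{rules}}\ \sup_{\mu,\ f^\dagger\in\mathcal G}\ \mathbb E\|\bar F_{\hat w}-f^\dagger\|_\mu^2 .$$

**Theorem 2.2.** *For $1\le L\le\infty$, let $\nu_*=\min\{L^{d/(d+1)},N^{d/(d+2)}\}$. Then*
$$\mathfrak R(N,L)\asymp\max\Big\{L^{-4/p},\ N^{-2/(p+2)},\ (\nu_*/N)^{(d+2)/(d+2+p)}\Big\}. \tag{2.2}$$
*If $L\ge\sqrt N$, the same holds when rules may use any $\nu>0$.*

With $L=N^a$, this reads $\mathfrak R\asymp N^{-\alpha}$ with the following exponents.

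| Depth exponent | Rate exponent $\alpha$ |
|---|---|
| $a\le\frac{p}{2(p+2)}$ | $4a/p$ |
| $\frac{p}{2(p+2)}\le a\le\frac{p}{p+2}\cdot\frac{d+1}{d+2}$ | $\frac2{p+2}$ (minimax) |
| $\frac{p}{p+2}\cdot\frac{d+1}{d+2}\le a\le\frac{d+1}{d+2}$ | $\big(1-\frac{ad}{d+1}\big)\frac{d+2}{d+2+p}$ |
| $\frac{d+1}{d+2}\le a\le\infty$ | $\frac2{p+2+d}$ |

### 2.4. A penalty that restores the minimax rate

Set $\ell_N=(\log N)^{d+2}$.

**Theorem 2.3.** *Let $N^{(d+1)/(d+2)}\le L\le\infty$, and let $\hat w$ minimize*
$$\ell_N\,\mathcal E(w)^{1+d/2}+\mathcal L(F_w). \tag{2.3}$$
*Then $\mathbb E\|\bar F_{\hat w}-f^\dagger\|_\mu^2\lesssim N^{-2/(p+2)}$ for every $\mu$ and every $f^\dagger\in\mathcal G$.*

Problem (2.3) uses no information about $\mathcal G$, and the width need not grow with the number of functions composed. Its minimizers are critical points of (2.1) for $\nu=(1+d/2)\ell_N\mathcal E(\hat w)^{d/2}$. The Euler–Lagrange equations of idea registration thus have solutions that learn at the minimax rate, but global minimization of (2.1) fails to select them.

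### 2.5. The nugget

The regularization of [19, Sec. 4.3] gives each training point slack variables $z_i^s\in\mathbb R^d$. For a nugget $r>0$, it solves
$$\text{Minimize}\quad\nu\,\mathcal E(w)+\frac{\nu L}{r}\sum_{s,i}|z_i^s|^2+\sum_i\big(\tilde w\varphi(q_i^{L+1})-Y_i\big)^2, \tag{2.4}$$
where $q_i^1=X_i$ and $q_i^{s+1}=q_i^s+w_s\varphi(q_i^s)+z_i^s$. For $L=\infty$, one takes $\dot q_i=w\varphi(q_i)+z_i$ and the slack penalty $\frac\nu r\sum_i\int_0^1|z_i|^2dt$. The predictor is $F_w$, evaluated without slack.

**Theorem 2.4.** *Fix $A>0$, let $\mu$ be uniform on $[0,1]^{d_0}$, and allow $\sigma=0$. For all large $N$ and all $1\le L\le\infty$ there is $f^\dagger\in\mathcal G$ such that, with probability at least $1-1/N$, every minimizer of (2.4), for every $\nu>0$ and $r\ge N^{-A}$, satisfies*
$$\|\bar F_{\hat w}-f^\dagger\|_\mu^2\ge c_A(\log N)^{-2(d+2)/p}.$$

## 3. Capacity

For $R\ge2$, write
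$$\mathcal F_{L,R}=\{F_w:\mathcal E(w)\le R^2\},\qquad\mathfrak C(L,R)=\min\{L^2,LR,R^{d+2}\}.$$

### 3.1. Metric entropy

Let $\mathcal N(\mathcal F,\epsilon)$ be the covering number in the supremum norm.

**Proposition 3.1.** *For $0<\epsilon\le1/2$,*
$$\log\mathcal N(\mathcal F_{L,R},\epsilon)\le C\min\Big\{L^2\log\tfrac R\epsilon,\ \ L\big(R+\log\tfrac1\epsilon\big),\ \ R\big(R+\log\tfrac1\epsilon\big)^{d+1}\Big\}.$$

*Proof.* By Cauchy–Schwarz, $\sum_s\|w_s\|\le R$. Layer $s$ is $(1+\|w_s\|)$-Lipschitz and $\varphi$ is bounded. Hence
$$\|F_w-F_{w'}\|_\infty\le CR\min\{e^R,(1+R)^L\}\Big(\sum_s\|w_s-w_s'\|+\|\tilde w-\tilde w'\|\Big).$$
Covering a ball of radius $2R$ in a normed space of dimension $O(L)$ gives the first two bounds.

For the third, use the coordinates $u=\tanh x\in[-1,1]^d$. With $y=w_s(u,1)$, layer $s$ becomes
$$u_i'=u_i+\frac{(1-u_i^2)\tanh y_i}{1+u_i\tanh y_i},\qquad \frac{\partial u_i'}{\partial u_j}=\delta_{ij}\frac{\cosh^2x_i}{\cosh^2(x_i+y_i)}+(1-u_i'^2)(w_s)_{ij}.$$
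It is therefore $e^{C\|w_s\|}$-Lipschitz on the cube. For small $\|w_s\|$ it is holomorphic on the polydisc of radius 3, where it moves points by at most $C\|w_s\|$. So there is $c>0$ such that any run of layers of total norm at most $c$ maps the polydisc of radius 2 holomorphically into that of radius 3.

The Taylor coefficients of degree $j$ of such a run are at most $3\cdot2^{-j}$. Truncating and rounding them shows that these runs have a $\delta$-net on the cube of log-cardinality $O(\log^{d+1}(1/\delta))$. Single layers of norm at most $R$ have one of log-cardinality $O(\log(R/\delta))$. Choose both nets inside the families they cover, so that their elements preserve the cube.

Split the network greedily into $O(R)$ blocks, each a single layer or a run of norm at most $c$. Replace each block and the readout by a net element. Telescoping, with the Lipschitz constants of the original blocks, bounds the change in $F_w$ by $e^{CR}\delta$. Take $\delta=e^{-CR}\epsilon$. For $L=\infty$, apply the same argument to $\dot u_i=(1-u_i^2)y_i$. ∎

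In particular,
$$\log\mathcal N(\mathcal F_{L,R},1/N)\le C\,\mathfrak C(L,R)(\log N)^{d+1}\qquad\text{for }2\le R\le2N^2. \tag{3.1}$$

### 3.2. Table circuits

The converse must show that this capacity can be used inside a computation, at the given depth.

**Definition 3.2.** A *table circuit* of size $S$ and table size $M\le2^S$ computes bits $b_1,\dots,b_S$ from $x\in[0,1]^{d_0}$ as follows.

- For a fixed integer $m\ge1$ and a shift $\tau\in[0,1)$, the first $d_0(m+1)$ bits are the binary digits of the integers $\lfloor2^m(x_i+\tau)\rfloor$.
- Each later bit is an arbitrary function of at most $\log_2M$ earlier bits.
- The output $\mathsf c(x)$ is the value at $b$ of an affine map $\{0,1\}^S\to[-1,1]$.

An input is *regular* if each $x_i+\tau$ is at distance at least $4^{-S}$ from $2^{-m}\mathbb Z$.

**Theorem 3.3.** *There is $C=C(d)$ with the following property. If $\mathfrak C(L,R)\ge CS^{3d+6}M$, then for every such circuit there is $F\in\mathcal F_{L,R}$ with $|F|\le2$ and $|F(x)-2\tanh\mathsf c(x)|\le2^{-S}$ at all regular inputs.*

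The proof is in the appendix.

**Corollary 3.4.** *Let $f\in\mathcal G$, let $\mu$ be arbitrary, and let $1\le M\le\min\{N,\mathfrak C(L,R)\}$. There is $F\in\mathcal F_{L,R}$ with $|F|\le2$ and $\|F-f\|_\mu\lesssim M^{-1/p}$.*

*Proof.* The function $\operatorname{artanh}(f/2)$ is a composition of the same type, with a larger $K_0$. Fix $\epsilon\le1/3$, $m=\lceil C\log(1/\epsilon)\rceil$ and $\tau<2^{-m}$.

For each component of $g_i$, cut $[0,1]^{t_i}$ into dyadic cubes of side comparable to $\epsilon^{1/\beta_i^*}$. There are $O(\epsilon^{-p})$ cubes. Look up the $O(m)$ bits of the rounded Taylor coefficients on the cube containing the argument. Then evaluate the polynomial in fixed-point arithmetic and clip to $[0,1]$. This takes $O(m^2)$ bits and has error $O(\epsilon^{\beta_i/\beta_i^*})$.

The composition of the later maps is Hölder of exponent $\beta_i^*/\beta_i$, so the whole circuit has error $O(\epsilon)$. Averaging over $\tau$ gives a shift for which the irregular inputs have mass at most $2d_02^m4^{-S}\le\epsilon^2$. Apply Thm. 3.3 with $\epsilon=M^{-1/p}(\log N)^C$. If this number exceeds $1/3$, take $F=0$. ∎

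## 4. Generalization error estimates

Write
$$H(R)=\min\{N,\mathfrak C(L,R)\},\qquad R_*=\min\{L^{1/(d+1)},N^{1/(d+2)}\}.$$
Then $\nu_*=R_*^d$. For $R\le R_*$ we have $H(R)=R^{d+2}$, and for $R\ge R_*$ we have $H(R)\le R_*^{d+1}R$. Hence
$$H(R)\le\nu_*R^2,\quad\text{with equality at }R=R_*. \tag{4.1}$$
For a function $\Delta$, set $|\Delta|_X^2=\sum_i\Delta(X_i)^2$ and $\langle Z,\Delta\rangle=\sum_iZ_i\Delta(X_i)$.

### 4.1. Uniform deviations

**Lemma 4.1.** *On an event $\Omega$ of probability at least $1-C/N$, all $|Y_i|$ and $|Z_i|$ are at most $\log N$, and the following holds. Let $R\ge2$ satisfy $R\le N^2$ or $H(R)=N$. Then for all $F\in\mathcal F_{L,R}$, with $\Delta=\bar F-f^\dagger$,*
$$|\langle Z,\Delta\rangle|\le C\sqrt{H(R)(\log N)^{d+1}}\,\big(|\Delta|_X+1\big),\qquad N\|\Delta\|_\mu^2\lesssim|\Delta|_X^2+H(R). \tag{4.2}$$

*Proof.* The first assertion is a Gaussian tail bound. Given it, the case $H(R)=N$ follows from Cauchy–Schwarz and $\Delta^2\le B:=4\log^2N$.

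For a fixed $\Delta$, conditioning on the inputs shows that $|\langle Z,\Delta\rangle|\le\sigma\sqrt{2u}\,|\Delta|_X$ outside an event of probability $2e^{-u}$. Also $\mathbb Ee^{-\Delta(X_1)^2/B}\le e^{-\|\Delta\|_\mu^2/(2B)}$, so $N\|\Delta\|_\mu^2\le2|\Delta|_X^2+2Bu$ outside an event of probability $e^{-u}$.

Take $u=C\mathfrak C(L,R)(\log N)^{d+1}$ and a union bound over dyadic $R\le2N^2$ and over the truncated nets given by (3.1). Passing to a net changes $\langle Z,\Delta\rangle$ by at most $\log N$, and changes $|\Delta|_X$ and $\sqrt N\|\Delta\|_\mu$ by at most 1. ∎

On $\Omega$, truncation does not increase the loss. Therefore
$$\mathcal L(F)-\mathcal L(f^\dagger)\ge|\Delta|_X^2-2\langle Z,\Delta\rangle\ge\tfrac12|\Delta|_X^2-\tfrac12\ell_NH(R). \tag{4.3}$$

For a minimizer, write $\hat F=F_{\hat w}$, $\hat R=\mathcal E(\hat w)^{1/2}$ and $\hat\Delta=\bar F_{\hat w}-f^\dagger$. Comparison with the zero network gives $\hat R\le N^2$ on $\Omega$, both for (2.3) and for (2.1) with $\nu\ge1/N$. If $L\ge\sqrt N$, then $H(R)=N$ for $R>N^2$, so the lemma covers all radii. Thus (4.2) and (4.3) apply, with $R=\max(\hat R,2)$, to all minimizers considered in Thms. 2.2 and 2.3.

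### 4.2. Upper bounds

Let $N^{-1/2}\le\epsilon\le1$ and $M=\epsilon^{-p}\le N$. Suppose that a nondecreasing penalty $\pi$ and a radius $R_0\ge1$ satisfy
$$\ell_NH(R)\le\pi(R^2)+\ell_NN\epsilon^2\ \text{ for all }R\ge2,\qquad\mathfrak C(L,2R_0)\ge M,\qquad\pi(4R_0^2)\lesssim N\epsilon^2. \tag{4.4}$$
Let $\hat w$ minimize $\pi(\mathcal E)+\mathcal L$. By Cor. 3.4, choose a deterministic $F_0\in\mathcal F_{L,2R_0}$ with $\|F_0-f^\dagger\|_\mu\lesssim\epsilon$. On $\Omega$, minimality and (4.3) give
$$\tfrac12|\hat\Delta|_X^2+\tfrac12\ell_NH(\max(\hat R,2))\le\mathcal L(F_0)-\mathcal L(f^\dagger)+\pi(4R_0^2)+C\ell_NN\epsilon^2.$$
By (4.2), the left side is $\gtrsim N\|\hat\Delta\|_\mu^2$. Moreover,
$$\mathbb E|\mathcal L(F_0)-\mathcal L(f^\dagger)|\le N\|F_0-f^\dagger\|_\mu^2+2\sigma\sqrt N\|F_0-f^\dagger\|_\mu\lesssim N\epsilon^2.$$
The complement of $\Omega$ contributes $O(N^{-1}\log^2N)$ to the risk. So (4.4) implies $\mathbb E\|\hat\Delta\|_\mu^2\lesssim\epsilon^2$.

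*Proof of Thm. 2.3.* Take $\epsilon=N^{-1/(p+2)}$, so that $M=N\epsilon^2$, and take $R_0=M^{1/(d+2)}$. Then (4.4) follows from $H(R)\le R^{d+2}$ and $L\ge M^{(d+1)/(d+2)}$. ∎

*Proof of the upper bound in Thm. 2.2.* Let $\epsilon^2$ be the right side of (2.2). Its three terms give, in order,
$$L^2\ge M,\qquad N\epsilon^2\ge M,\qquad N\epsilon^2\ge\nu_*M^{2/(d+2)}.$$
Take $R_0=\max\{M^{1/(d+2)},M/L\}$ and $\pi(\mathcal E)=\nu\mathcal E$ with $\nu=\ell_NN\epsilon^2/R_0^2$. Then $\nu\ge1$, and the last two conditions of (4.4) hold.

If $R_0=M^{1/(d+2)}$, then $\nu\ge\ell_N\nu_*$, and the first condition follows from (4.1). If $R_0=M/L$, it follows from
$$N\epsilon^2\big(1+R^2/R_0^2\big)\ge MR/R_0=LR\ge H(R).\qquad∎$$

### 4.3. Lower bounds

Let $i$ attain the maximum defining $p$, and set $t=t_i$ and $\beta^*=\beta_i^*$. Choose $m$ with $N\le2^{mt}<2^tN$. Let $\mu_N$ be uniform on the centers of the dyadic cubes of side $2^{-m}$ in $[0,1]^t$, with the other input coordinates equal to $2^{-m-1}$.

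**Lemma 4.2.** *Let $\mu$ be $\mu_N$ or the uniform measure. Suppose that $\log\mathcal N(\mathcal F,1/N)\le M$ with $1\le M\le N^{p/(p+1)}$. Then some $f\in\mathcal G$ has $\|f\|_\infty\le M^{-1/p}$ and $\|\bar F-f\|_\mu\ge cM^{-1/p}$ for all $F\in\mathcal F$.*

*Proof.* Let $0\le\psi\le1$ be smooth, supported in $(0,1)^t$, and equal to 1 on $[\frac14,\frac34]^t$. Choose a dyadic $h$ with $16M\le h^{-t}<2^{t+4}M$. Let $\psi_I$ be the rescaled copy of $\psi$ on the dyadic cube $I$ of side $h$. As in [21], consider
$$f_\omega=\Big(c_1h^{\beta_i}\sum_I\omega_I\psi_I(x_1,\dots,x_t)\Big)^{\beta^*/\beta_i},\qquad\omega_I\in\{0,1\}. \tag{4.5}$$
For small $c_1$ these functions lie in $\mathcal G$: use coordinate projections before layer $i$ and the maps $y\mapsto y^{\min(\beta_l,1)}$ after it. They are bounded by $h^{\beta^*}\le M^{-1/p}$.

Each cube on which $\omega$ and $\omega'$ differ contributes at least $ch^{2\beta^*+t}$ to $\|f_\omega-f_{\omega'}\|_\mu^2$. For $\mu_N$ this uses $h\ge4\cdot2^{-m}$. By the Varshamov–Gilbert bound [24], at least $2^{h^{-t}/8}>e^M$ of the $f_\omega$ are $c'M^{-1/p}$-separated. Since $1/N=o(M^{-1/p})$, they cannot all be within $c'M^{-1/p}/4$ of truncated elements of $\mathcal F$. ∎

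The next lemma shows that capacity can always be spent on noise.

**Lemma 4.3.** *Let $\mu=\mu_N$. With probability tending to one, uniformly in $L$ and $f^\dagger$, each grid point is drawn at most $\log N$ times, and for every $R$ with $H(R)\ge(\log N)^{3d+9}$ some $F\in\mathcal F_{L,R}$ satisfies*
$$\mathcal L(0)-\mathcal L(F)\gtrsim H(R).$$

*Proof.* The first assertion is a binomial tail bound. For each dyadic $M\in[\frac12\log^2N,\ N/\log^2N]$, split the grid into $M$ cells of equal mass, using $\log_2M$ of its $mt$ address bits. Let $\Sigma_I$ be the sum of the $Y_j$ with $X_j$ in cell $I$.

By Chernoff's bound, with probability tending to one, each cell receives at least $N/(2M)$ points, for all these $M$. Given such inputs, the $\Sigma_I$ are independent Gaussians. Each satisfies $|\Sigma_I|\ge\frac\sigma2\sqrt{N/(2M)}$ with probability at least $0.6$, whatever its mean. Hence, with probability tending to one and for all these $M$,
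$$\sum_I|\Sigma_I|\ge c_2\sqrt{MN},\qquad\text{where }0<c_2\le1.$$

Let $M$ be the largest power of two not exceeding $H(R)(\log N)^{-3d-7}$, and let $a=c_2\sqrt{M/N}$. A circuit with one table of size $M$ and shift $\tau=0$ outputs $\operatorname{sign}(\Sigma_I)\operatorname{artanh}(a/2)$ on cell $I$. Pad it so that $2\log_2N\le S\le C\log N$. All grid points are regular. Thm. 3.3 gives $F\in\mathcal F_{L,R}$ within $N^{-2}$ of $a\operatorname{sign}\Sigma_I$ on each cell. Therefore
$$\mathcal L(0)-\mathcal L(F)\ge2a\sum_I|\Sigma_I|-a^2N-1\ge c_2^2M-1.\qquad∎$$

*Proof of the lower bound in Thm. 2.2.* No estimator beats the second term of (2.2). This is [21, Thm. 3], and follows from Assouad's lemma [24] applied to (4.5) with $h^{-t}$ comparable to $N^{p/(p+2)}$.

If the first term exceeds the second, then $L^2\le N^{p/(p+2)}$. On $\Omega$ we have $\hat F\in\mathcal F_{L,N^2}$, a class of entropy $\lesssim L^2$. Lemma 4.2 gives the first term.

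Now let $\epsilon^2$ be the third term and let $R_0=\epsilon^{-p/(d+2)}\ge1$. Then
$$N\epsilon^2=\nu_*R_0^2,\qquad N\epsilon^{p+2}=(R_*/R_0)^d .$$
If $R_*\le R_0(\log N)^{C_0}$, the third term is $\lesssim$ the second. We may therefore assume
$$R_*>R_0(\log N)^{C_0}, \tag{4.6}$$
where $C_0$ is large and is chosen last.

Take $\mu=\mu_N$ and any $f^\dagger\in\mathcal G$ with $\|f^\dagger\|_\infty\le\epsilon$. We claim that, on the events of Lemmas 4.1 and 4.3, every minimizer for every admissible $\nu$ satisfies
$$\|\hat\Delta\|_\mu\le\epsilon\quad\Longrightarrow\quad\hat R\lesssim R_0. \tag{4.7}$$

To prove this, assume $\hat R\ge2$ and let $\hat G=\mathcal L(0)-\mathcal L(\hat F)$. The bound on multiplicities gives $|\hat\Delta|_X^2\lesssim N\epsilon^2$. Applying (4.2) to $\hat F$ and to the zero network, we get
$$\hat G\le|f^\dagger|_X^2+2\langle Z,f^\dagger\rangle+2\langle Z,\hat\Delta\rangle\lesssim N\epsilon^2+\sqrt{N\epsilon^2H(\hat R)}. \tag{4.8}$$

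Comparison with the zero network gives $\nu\hat R^2\le\hat G$. Let $R=\max(\hat R,R_*)$. By (4.6), Lemma 4.3 applies at this radius, and comparison with its network gives
$$H(R)\lesssim\hat G+\nu R^2\le2\hat G\,R^2/\hat R^2 .$$
Thus $\Theta:=H(R)\hat R^2/R^2$ satisfies $\Theta\lesssim\hat G$.

If $\hat R\ge R_*$, then $\Theta=H(\hat R)\ge\nu_*R_*^2$. If $\hat R<R_*$, then $\Theta=\nu_*\hat R^2\ge H(\hat R)$ by (4.1). In both cases (4.8) yields $\Theta\lesssim N\epsilon^2+\sqrt{N\epsilon^2\Theta}$, and so
$$\nu_*\min(\hat R,R_*)^2\le\Theta\lesssim N\epsilon^2=\nu_*R_0^2 .$$
The constants here do not depend on $C_0$. For $C_0$ large, (4.6) forces the minimum to be $\hat R$. This proves (4.7).

Let $R_1\lesssim R_0$ be the bound in (4.7), which does not depend on $f^\dagger$. By (3.1), the entropy of $\mathcal F_{L,R_1}$ is at most some $M$ with $\epsilon^{-p}\le M\lesssim\epsilon^{-p}\le N^{p/(p+2)}$. Choose $f^\dagger$ by Lemma 4.2. Then each minimizer either has error above $\epsilon$, or lies in $\mathcal F_{L,R_1}$ and has error at least $cM^{-1/p}\gtrsim\epsilon$. ∎

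**Remark 4.4.** The grid is used only to bound $|\hat\Delta|_X^2$ in terms of $N\|\hat\Delta\|_\mu^2$. For the uniform measure, the same proof gives the lower bound for the larger of the test error and the error $|\hat\Delta|_X^2/N$ at the sample points. For that measure, we do not exclude that a minimizer fits the noise by very narrow spikes.

## 5. Regularization by a nugget

The network can amplify a slack of size $N^{-C}$ to size one at an energy of order $\log^2N$. Each training point can therefore carry its own label at almost no cost.

*Proof of Thm. 2.4.* Work on the event $\max_i|Y_i|\le\log N$. Use the readout $2\log N\,\tanh x_d$. The coordinate $x_d$ starts at zero, and the labels are fitted exactly if it ends at $y_i=\operatorname{artanh}(Y_i/(2\log N))\in[-1,1]$.

Let $T=(A+1)\log N$ and suppose first that $4T\le L<\infty$. Let each of the last $n=\lceil L/2\rceil$ layers be $x_d\mapsto x_d+(T/n)\tanh x_d$. These layers have energy at most $2T^2$. By Lemma A.1, their composition sends some $\xi_i$ with $|\xi_i|\le4e^{-T/2}$ to $y_i$.

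Give the other layers zero weights and equal slacks that sum to $\xi_ie_d$. Then
$$\frac Lr\sum_{s,i}|z_i^s|^2\le48N^{A+1}e^{-T}=48.$$
The same construction works for $L=\infty$, on the two halves of $[0,1]$. So the minimum of (2.4) is at most $C_A\nu\log^2N$, and every minimizer has $\hat F\in\mathcal F_{L,C_A\log N}$.

If $L<4T$, use zero hidden weights and the single slack $y_ie_d$. This gives $\mathcal E(\hat w)\le N^{A+2}$.

In both cases Prop. 3.1 places $\hat F$ in a class whose entropy at scale $1/N$ is at most $C_A(\log N)^{d+2}$. This class depends neither on the data nor on $\nu,r$. Lemma 4.2 concludes the proof. ∎

## 6. Further results

### 6.1. The Gaussian kernel

**Proposition 6.1.** *Let $L=\infty$ and $d\ge d_0$. Replace $w(t)\varphi$ and $\tilde w\varphi$ by elements $v(t)$ and $f$ of the reproducing kernel Hilbert spaces of $e^{-|x-x'|^2/2}$, with $\mathcal E=\int_0^1\|v\|^2dt+\|f\|^2$. Then Thm. 2.4 holds with $2d+2$ in place of $d+2$.*

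*Proof.* The field $xe^{-|x|^2/2}$ has finite norm. Its flow satisfies $|\Phi_{-T}(x)|\le Ce^{-cT}$ for $|x|\le\sqrt d$. Take $f=2\log N\,x_1e^{-|x|^2/2}$ and points $P_i$ of the unit ball with $f(P_i)=Y_i$. On three equal time intervals, run $\Phi_{-T}$, move $\Phi_{-T}(X_i)$ to $\Phi_{-T}(P_i)$ by slack, and run $\Phi_T$. With $T=C_A\log N$, this shows that minimizers have $\mathcal E\le R^2$ for $R=C_A\log N$.

Functions of unit norm are uniformly Lipschitz and extend to entire functions bounded by $e^{|\operatorname{Im}z|^2}$. Hence a piece of the flow with $\int\|v\|dt\le c$ extends holomorphically to $\max_j|\operatorname{Im}z_j|\le2$, with displacement at most 1. Trajectories stay in a union of $O(R^d)$ unit cubes. Cover each of the $O(R)$ pieces and the readout on each cube, as in Prop. 3.1. This gives entropy $O(R^{d+1}(R+\log N)^{d+1})$ at scale $1/N$. Apply Lemma 4.2. ∎

### 6.2. The ReLU activation

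For ReLU, large depth already forces a logarithmic rate without a nugget, even for a constant target.

**Proposition 6.2.** *Replace $\tanh$ by $x\mapsto x_+$. Let $d_0=1$, $d\ge2$, $5N\le L\le\infty$ and $f^\dagger\equiv1$, and let $\mu$ be uniform on $\{1/N,\dots,1\}$. With probability tending to one, every minimizer of (2.1), for every $\nu>0$, has $\|\hat F-1\|_\mu^2\ge c(\log N)^{-5}$.*

*Proof.* Any $\{0,1\}$-valued function $g$ on the grid equals $\sum_{j=0}^{N-1}c_j(x-j/N)_+$ with $|c_j|\le2N$. In the terms of Sec. A.1, alternate the shears $x_2\mapsto x_2+\delta c_j(x_1)_+$ with translations of $x_1$ by $-1/N$. Then execute the instruction with field $4\log N\,(x_2)_+e_2$. It multiplies $x_2\ge0$ by a factor of at least $N^2$, and we take $\delta$ to be the inverse of that factor.

This program has $2N+1$ instructions and length $O(\log N)$. By (A.1), the function $1+a(2g-1)$ has energy $O(\log^2N)$ for $0<a\le1$. Let $2g-1$ be the sign of the summed noise at each grid point, and let $a$ be a small constant. With probability tending to one, this network has loss at most $\mathcal L(1)-cN$.

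Let $e=|\hat F-1|_X/\sqrt N$ and suppose that $e\le(\log N)^{-2}$. On the event $\sum Z_i^2\le2\sigma^2N$, we have $\mathcal L(1)-\mathcal L(\hat F)\le CNe$. Comparison with the network above gives $\nu\ge cN/\log^2N$. Comparison with the constant network gives $\mathcal E(\hat w)\le1+CNe/\nu\le C$. The hidden states are then bounded, so $\|\tilde w\|\ge c$.

Stationarity under scaling of $\tilde w$ gives
$$\nu\|\tilde w\|^2=\sum_i\big(Y_i-\hat F(X_i)\big)\hat F(X_i)\le\sum_iZ_i+CNe.$$
Since $\sum_iZ_i\le N^{2/3}$ with probability tending to one, we obtain $e\ge c(\log N)^{-2}$. Finally, $e^2\le\log N\,\|\hat F-1\|_\mu^2$ when no grid point is drawn more than $\log N$ times. ∎

### 6.3. A smaller readout penalty

In [19] the readout has its own regularization parameter. Thms. 2.2–2.4 remain true if $\|\tilde w\|^2$ is multiplied in $\mathcal E$ by any factor in $[N^{-A},1]$, with $A$ fixed. Indeed, the new ball of radius $R$ lies between $\mathcal F_{L,R}$ and $N^{A/2}\mathcal F_{L,R}$, which changes the entropy bounds only by constant factors.

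## 7. Related work

### 7.1. Generalization in the deep limit

Convergence of trained ResNets as the depth grows is studied in [23, 19]. Marion [17], Hanson and Raginsky [10], and Huang, Sun and Wu [12] bound the generalization gap over bounded parameter sets. E, Ma and Wang [8] give a priori estimates for a weighted path-norm penalty. Álvarez-López, Liverani and Zuazua [1] construct neural ODEs of growing width that match histogram and nearest-neighbor rates. These are upper bounds, whereas Thm. 2.2 gives matching bounds for the minimizer of the training problem.

### 7.2. Minimax rates and penalties

Schmidt-Hieber [21] obtained the compositional rates with sparse networks of tuned size. Gaussian process regression is polynomially slower on some of these classes [9]. Nearly optimal rates under norm control are known for other architectures, including parallel networks [27] and compositions of shallow networks [14]. Jacot [13] relates a weighted $\ell_1$ norm of ResNets to circuit size, up to a power 2.

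The idea that too weak a penalty makes an estimator jump to large models is the minimal-penalty principle of Birgé and Massart [5]. Nonquadratic powers of the norm were proposed for kernel methods by Mendelson and Neeman [18]. Trained slack variables go back to [7].

### 7.3. Ingredients of the capacity bounds

Prop. 3.1 combines layerwise covering [3] with the entropy of analytic functions [16]. Storing bits in real numbers goes back to [22]. Extracting them underlies the quadratic capacity results of [15, 4, 26, 25], which correspond to the term $L^2$. Shear constructions for neural ODEs appear in [20], and the logarithmic cost of scaling in deep linear ResNets appears in [6]. Lemma A.6 is a horseshoe argument of anti-integrable type [2].

## 8. How deep should ideas be?

The continuous limit loses no expressive power: it approximates compositions efficiently, and (2.3) learns them at the minimax rate. It does change the balance between energy and capacity, so that quadratic weight decay is optimal only at intermediate depths.

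These results concern global minimizers at fixed width, with logarithmic exponents that depend on the width. They do not describe which critical point gradient descent finds. The analogue of (2.2) for the Gaussian kernel, and the test error under the uniform design (Remark 4.4), are left open.

## Appendix A. Programming a ResNet

This appendix proves Thm. 3.3. Constants depend only on $d$, and distances between states are in the supremum norm. The main step stores $k^{d+1}$ words of $\Lambda\ge k$ bits using about $k^{d+1}+\Lambda$ layers of total norm about $\Lambda$.

### A.1. Instructions

We call the coordinates *registers*. Fix a mesh $h\in(0,\frac12]$. An *instruction* is a weight matrix $w$. Its *length* is $\|w\|$, and it is executed as $n=\lceil\|w\|/h\rceil$ layers with weight $w/n$.

Suppose that, for each mesh, we have a program with at most $n_0$ instructions and total length at most $\rho$. It uses at most $n_0+\rho/h$ layers, each of norm at most $h$. Taking $h=2\rho/L$ and padding with zero layers gives
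$$L\sum_s\|w_s\|^2\le2\rho^2\qquad\text{whenever }L\ge\max(2n_0,4\rho). \tag{A.1}$$

We use two kinds of instruction. A *shear* reads no register that it modifies, so its effect is exactly $x\mapsto x+w\varphi(x)$. A *dilation* $D_T^\pm$ of register $i$ has $w\varphi(x)=\pm T\tanh(x_i)e_i$.

**Lemma A.1.** *The maps $D_T^\pm$ are odd and increasing, and they move points by at most $T$. Moreover $|D_T^-(x)|\le e^{|x|-T}$. For some $\lambda\in[e^{T/2},e^T]$, the map $D_T^+$ is $\lambda$-Lipschitz and $\sinh D_T^+(x)\ge\lambda x$ for $x\ge0$. In particular, $\Psi(y):=D_T^+(y/\lambda)$ is 1-Lipschitz and $\Psi([-4,4])\supset[-2,2]$.*

*Proof.* Let $\kappa=T/n\le\frac12$ and $\lambda=(1+\kappa)^n$. For $x>0$, convexity of $\sinh$ and concavity of $\log\sinh$ give
$$\sinh(x+\kappa\tanh x)\ge(1+\kappa)\sinh x,\qquad\sinh(x-\kappa\tanh x)\le e^{-\kappa}\sinh x.$$
Iterate, and note that $\sinh2<4$. ∎

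Thus a register bounded by $B$ can be *erased* to precision $\epsilon$ at length $B+\log(1/\epsilon)$.

### A.2. Digital operations

Register 2 serves as scratch space. Below, $\gamma,\epsilon\in(0,\frac12]$.

**Lemma A.2 (test).** *Let $\zeta(x)=\zeta_0+\sum_{l\ne2}\zeta_l\tanh x_l$ have coefficients of total absolute value at most 3. Let $a\in\mathbb R^d$ have $a_2=0$. Five instructions, of length $O(|a|+\log\frac1{\gamma\epsilon})$, send every $x$ with $|x_2|\le3$ and $|\zeta(x)|\ge\gamma$ to within $\epsilon$ of*
$$x-x_2e_2+a\,\mathbf 1\{\zeta(x)>0\}.$$
*Only register 2 and the support of $a$ are modified.*

*Proof.* Erase $x_2$ to precision $\gamma/2$ and add $\zeta(x)$ to it. Dilate it so that $\sinh|x_2|\ge(1+|a|)/\epsilon$. Add $a(1+\tanh x_2)/2$ to the state, and erase $x_2$. The error bound follows from $1-\tanh y\le1/\sinh y$ for $y>0$. ∎

**Lemma A.3 (transfer).** *Let $i\ne2$. Let $c_1,\dots,c_n\in(0,1]$ satisfy $c_j\ge2c_{j+1}$, and let $\gamma\le c_n/2$. Let $A:\{0,1\}^n\to\mathbb R^d$ be affine and bounded by $B$, with $A_i=A_2=0$. There is a program of $O(n)$ instructions and length $O(n(B+\log\frac n{\gamma\epsilon}))$ with the following effect, up to an error $\epsilon$. If $|x_2|\le3$ and*
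$$x_i=\sum_jc_jb_j+z,\qquad b\in\{0,1\}^n,\qquad|z|\le c_n/2-\gamma,$$
*then it adds $A(b)$ to the state, sets $x_i=z$ and sets $x_2=0$. Other registers are untouched.*

*Proof.* Add $A(0)$. For $j=1,\dots,n$, apply a test of precision $\gamma\epsilon/n$ with
$$\zeta=\tanh x_i-\tanh(c_j-c_n/2),\qquad a=A(e_j)-A(0)-c_je_i.$$
We have $\sum_{l>j}c_l\le c_j-c_n$. So before test $j$, the ideal value of $x_i-(c_j-c_n/2)$ is at least $\gamma$ if $b_j=1$, and at most $-\gamma$ if $b_j=0$. Accumulated errors are at most $\gamma/2$, and $|x_i|\le3$. Each test therefore has margin $c\gamma$ and reads the correct bit. ∎

### A.3. Writing a table

Fix $k\ge2$ and a set $J$ of at most $d-1$ registers. For $l\in J$, let $U_l\subset[0,1]$ consist of $k$ points at mutual distance at least $1/(4k)$. The *nodes* are the pairs $(t,u)$ with $t\in\{0,\frac1k,\dots,k-\frac1k\}$ and $u\in\prod_{l\in J}U_l$. Note that $t$ takes $k^2$ values.

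**Lemma A.4.** *There are $O(k^{d+1}\log^2k)$ points $(\alpha_m,\theta_m)\in\mathbb R\times[0,1]^J$, visited in order by a closed path from the origin of length $O(k\log k)$, such that every function $g$ from the nodes to $[-4,4]$ can be written*
$$g(t,u)=\sum_mc_m\tanh(t+\alpha_m+\theta_m\cdot u),\qquad\sum_m|c_m|\le Q:=k^{Ck}.$$

*Proof.* Let $K=\lceil C_1k\log k\rceil\ge20k$ and $\varrho=k^{-d-2}$. Take all pairs with $\alpha\in\{j/K:|j|\le K^2\}$ and $\theta\in\varrho\{0,\dots,k-1\}^J$, in order of increasing $\alpha$. The variation of $\alpha$ along the path is $4K$. That of $\theta$ is $O(K^2k^{d-1}\cdot k\varrho)=O(\log^2k)$.

*Expansion in plane waves.* Suppose that $|g|\le1$. The discrete Fourier transform in $t$ gives
$$g=\sum_\omega g_\omega(u)e^{i\omega t},\qquad\omega\in\tfrac{2\pi}k\{1,\dots,k^2\},\qquad|g_\omega|\le1.$$
For each $\omega$ and $l$, the $k$ numbers $e^{i\omega\varrho u_l}$, $u_l\in U_l$, are $k^{-d-4}$-separated. Their Lagrange polynomials have coefficients of total absolute value at most $(2k^{d+4})^k$. Tensor-product interpolation therefore gives, at the nodes,
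$$g(t,u)=\sum_{\omega,\theta}a_{\omega\theta}\,e^{i\omega(t+\theta\cdot u)},\qquad\sum|a_{\omega\theta}|\le k^{C_2k}, \tag{A.2}$$
with $C_2$ independent of $C_1$. Here $|t+\theta\cdot u|\le k+1$.

*Synthesis of a plane wave.* The function $\chi(s)=\tanh(s+1/K)-\tanh s$ has Fourier transform
$$\hat\chi(\xi)=\frac{\pi(e^{i\xi/K}-1)}{i\sinh(\pi\xi/2)}.$$
Hence $K|\hat\chi(\omega)|\ge4\omega e^{-\pi\omega/2}\ge e^{-11k}$. By Poisson summation,
$$\frac1{K\hat\chi(\omega)}\sum_{j\in\mathbb Z}e^{-i\omega j/K}\chi(s+j/K)=e^{i\omega s}+\sum_{l\ne0}\frac{\sinh(\pi\omega/2)}{\sinh(\pi\omega/2+\pi^2Kl)}\,e^{i(\omega+2\pi Kl)s}.$$
The last sum is at most $5e^{-8K}$ in modulus. For $|s|\le k+1$, telescoping shows that the terms on the left outside $-K^2\le j<K^2$ contribute at most $4e^{11k-2(K-k-1)}$. So on this interval $e^{i\omega s}$ is within $e^{-K}$ of a combination of the functions $\tanh(s+\alpha)$, with coefficients of total absolute value at most $4K^2e^{11k}$.

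Substitute in (A.2) and take real parts. For $C_1$ large, the residual at the nodes is at most $k^{C_2k}e^{-K}\le\frac12$. Repeating the construction on the residual and summing the geometric series gives exact interpolation with the same points. ∎

**Lemma A.5 (write).** *Let $i\notin J$ and $j\ne i$; the case $j\in J$ is allowed. Let $g$ be as in Lemma A.4 and let $0<\delta\le1/Q$. There is a program of $O(k^{d+1}\log^2k)$ shears, of length $O(k\log k)$, that modifies only registers $i,j$ and moves $x_i$ by at most $\delta Q$. If $(x_i,\tanh x_J)$ is within $\eta$ of a node $(t,u)$, the program adds to $x_j$ the amount*
$$\delta\big(g(t,u)+O(Q\eta+Q^2\delta)\big).$$

*Proof.* Let $A_m$ add $\alpha_m+\theta_m\cdot\tanh x_J$ to $x_i$, and let $B_m$ add $\delta c_m\tanh x_i$ to $x_j$. Apply the maps $A_m^{-1}B_mA_m$ in order. Each moves $x_i$ and $x_j$ by at most $\delta|c_m|$, so between these maps the state stays within $\delta Q$ of its initial value. The increments of $x_j$ therefore sum to the stated amount.

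Each product $A_{m+1}A_m^{-1}$ is a single shear, whose length is the distance between consecutive points of the path. The total length is thus $O(k\log k)+\delta Q$. ∎

### A.4. Reading a word

A transfer of $\Lambda$ bits would have length of order $\Lambda^2$. We read long words with a horseshoe instead. Let
$$G(y)=10\big(\tanh(y+\tfrac32)-\tanh(y-\tfrac32)-1\big).$$
The map $(y,y')\mapsto(y,y'+G(y))$ is a product of five shears of bounded length, and it is 11-Lipschitz.

**Lemma A.6.** *For all signs $s_1,\dots,s_\Lambda$ there is $y_1$ such that the sequence given by $y_0=0$ and $y_{m+1}=y_{m-1}+G(y_m)$ satisfies $s_my_m\in[1,2]$ for $1\le m\le\Lambda$.*

*Proof.* The function $G$ is even, with $G(1)>4$ and $G(2)<-4$. Suppose that, on a closed interval of values of $y_1$, the conditions hold up to index $m$ and $y_m$ covers $s_m[1,2]$. This is true for $m=1$. Since $|y_{m-1}|\le2$, the continuous function $y_{m+1}$ takes values above 2 and below $-2$ on that interval. It therefore maps a closed subinterval onto $s_{m+1}[1,2]$. ∎

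### A.5. One table lookup

For $b\in\{0,1\}^S$, write $\langle b\rangle=\sum_m2^{-m}b_m$. A state *stores* $b$ if $|x_3-\langle b\rangle|\le2^{-S-2}$ and all registers are bounded by 3.

**Lemma A.7.** *Let $2\le k\le\Lambda\le2^S$ be powers of two. Let $\operatorname{tab}(b)\in\{0,1\}$ depend on at most $\log_2(k^{d+1}\Lambda)$ bits, and let $m_0\le S$. A program of $O(S^2k^{d+1}+\Lambda)$ instructions and length $O(S^2\Lambda)$ sends each state storing $b$, with $b_{m_0}=0$, to a state storing $b+\operatorname{tab}(b)e_{m_0}$.*

*Proof.* Group the relevant bits, padded with zeros, into integers $a_0,\dots,a_d\in\{0,\dots,k-1\}$ and $\jmath\in\{1,\dots,\Lambda\}$. These are affine functions of $b$. For each $a=(a_0,\dots,a_d)$, let $y_1(a)$ be given by Lemma A.6 for the signs $s_m=2\operatorname{tab}(a,m)-1$.

With $C$ large, set
$$\eta=(C\,2^S\,11^\Lambda kQ)^{-2},\qquad T=4\log(1/\eta)=O(S\Lambda).$$
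Let $\lambda$ and $\Psi$ be as in Lemma A.1, and let $\delta=1/\lambda\in[\eta^4,\eta^2]$. All erasures and transfers below have precision $\eta^6\le\delta\eta^2$.

*Step 1: lay out the address.* Erase all registers except 3, transfer from register 3, and erase it. We can thereby reach, to within $O(\eta^6)$, the state
$$x_1=a_0+\frac{a_1}k,\qquad x_2=x_3=0,\qquad x_4=a_2+\frac{a_4}k,\qquad x_5=a_3+\frac{a_5}k,$$
$$x_l=\frac{a_l}k\quad(6\le l<d),\qquad x_d=\frac{a_d}k+\eta\langle b\rangle .$$

*Step 2: fill the empty registers.* Apply Lemma A.5 with $i=4$, $j=2$ and $J=\emptyset$, choosing $g$ so that $\Psi(g(a_2+a_4/k))=\operatorname{artanh}(a_2/(2k))$. Then $x_2=\delta(g+O(Q^2\eta^2))$. Apply $D_T^+$ to $x_2$, and subtract $2k\tanh x_2$ from $x_4$. Do the same with registers 5 and 3.

The errors are $O(kQ^2\eta^2)$, hence at most $\eta$. So $(x_1,\tanh x_2,\dots,\tanh x_d)$ is within $2\eta$ of
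$$\Big(a_0+\frac{a_1}k,\ \frac{a_2}{2k},\ \frac{a_3}{2k},\ \tanh\frac{a_4}k,\ \dots,\ \tanh\frac{a_d}k\Big).$$
These points form a set of nodes for $J=\{2,\dots,d\}$, in bijection with the values of $a$. Since $d\ge6$, this step has not touched $x_d$.

*Step 3: write the word.* Apply Lemma A.5 to these nodes with $i=1$ and $j=d$, choosing $g$ so that $\Psi(g)=y_1(a)$. Now
$$x_d=\frac{a_d}k+\eta\langle b\rangle+z,\qquad z=\delta\big(g+O(Q\eta)\big),\qquad|z|\le5\eta^2\le\eta2^{-S-2}.$$

*Step 4: recover the memory.* Erase all registers except $d$. Transfer from register $d$, with the weights $\frac12,\dots,\frac1k,\frac\eta2,\dots,\eta2^{-S}$, to obtain $x_3=\langle b\rangle$, $x_4=\jmath/\Lambda$ and $x_d=z$ to within $O(\eta^6)$. Apply $D_T^+$ to $x_d$. The pair $(x_d,x_1)$ is now within $O(Q\eta)$ of $(y_1(a),0)$.

*Step 5: select the bit.* Run the recursion of Lemma A.6 alternately in registers $d$ and 1. The computed values $\tilde y_1,\dots,\tilde y_\Lambda$ are within $O(11^\Lambda Q\eta)\le\frac1{100}$ of the exact ones. When $\tilde y_m$ is available, perform two tests, with increments $e_5$ and $-e_5$ respectively, using
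$$\zeta_\pm=\tanh x_4-\tanh\frac m\Lambda\pm\frac{\tanh\tilde y_m}{4\Lambda}.$$

If $m\ne\jmath$, then $|\tanh(\jmath/\Lambda)-\tanh(m/\Lambda)|\ge0.41/\Lambda$. So $\zeta_+$ and $\zeta_-$ have the same sign and the net increment is zero. If $m=\jmath$, the net increment is $s_\jmath e_5$. All margins exceed $1/(8\Lambda)$.

Use precision $1/(20\Lambda)$, so that each test has length $O(\log\Lambda)$. The tests modify only registers 2 and 5, so they do not disturb the recursion. At the end, $|x_5-s_\jmath|\le\frac15$.

*Step 6: record the bit.* A last test, with $\zeta=\tanh x_5$, increment $2^{-m_0}e_3$ and precision $\eta$, produces a state storing $b+\operatorname{tab}(b)e_{m_0}$.

The three writes use $O(S^2k^{d+1})$ instructions, Step 5 uses $O(\Lambda)$, and the rest use $O(S)$. The two transfers have length $O(S^2\Lambda)$, and everything else has length $O(S\Lambda)$. ∎

### A.6. Proof of Theorem 3.3

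Since $d\ge d_0+2$, we may label the registers so that 2 and 3 are not inputs. Translate each input register by $\tau-2^{-m-1}$. At a regular input it then has the form required by Lemma A.3, with weights $1,\dots,2^{-m}$ and $\gamma=4^{-S}$. Transfer its digits to their places in register 3, with precision $2^{-S-2}/d$.

Compute the remaining bits in order by Lemma A.7, which is possible if $k^{d+1}\Lambda\ge M$. Then erase register 1, transfer $\mathsf c(x)$ into it, and use the readout $2\tanh x_1$. With precision $2^{-S-2}$ in these last operations, the output has the required accuracy.

Let $P=CS^3$. For every mesh, the program has at most $P(k^{d+1}+\Lambda)$ instructions and length at most $P\Lambda$. For finite $L$, (A.1) shows that it defines an element of $\mathcal F_{L,R}$ provided that
$$4Pk^{d+1}\le L,\qquad4P\Lambda\le\min(L,R).$$

Let $\Lambda\le2^S$ be the largest power of two satisfying the second inequality, and let $k\le\Lambda$ be the largest one satisfying the first. The hypothesis on $\mathfrak C$ ensures that $k\ge2$. If $\Lambda=2^S$, then $\Lambda\ge M$. Otherwise $\Lambda\ge\min(L,R)/(8P)$, and
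$$k^{d+1}\Lambda\ge c\min\{\Lambda^{d+2},L\Lambda/P\}\ge cP^{-d-2}\,\mathfrak C(L,R)\ge M.$$

For $L=\infty$, apply the finite case with $L\to\infty$, noting that $\mathfrak C(L,R)=R^{d+2}$ for large $L$. The controls $w(t)=Lw_{\lceil Lt\rceil}$ are bounded in $L^2$, so a subsequence converges weakly. For each input, the interpolated trajectories are uniformly $\frac12$-Hölder. Every uniform limit of them solves the limiting ODE, whose solution is unique. The networks therefore converge pointwise, and the energy bound passes to the limit by lower semicontinuity. ∎
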